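# Limits on the Perfect Speed-up of Batch Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolet and Teytaud showed that, for some classes of VC-dimension $V$, asking $\lambda$ queries at once gives a linear speed-up until $\lambda=V$. Their counting argument leaves room for a *perfect* speed-up, equal to $(1-o(1))\lambda$ for large $V$, until $\lambda=2V$. This paper studies how much of that room can be used, with noise-free membership queries and precision tending to zero.

For each $\lambda\ge V$ we construct a class, depending on $\lambda$, that attains the counting bound exactly. We then show that the two classes studied by Rolet and Teytaud fall short of $2V$ under the uniform distribution, even with randomized algorithms. For anchored boxes, the perfect speed-up ends at $(1+o(1))V$. For linear separators with $V$ free parameters, it ends between $V$ and $(6/5+o(1))V$. The latter bound cannot be obtained by counting. It follows from a geometric result: any $\lambda\ge(6/5+\delta)V$ hyperplanes leave a piece of a convex body in $\mathbb R^V$ whose relative volume exceeds $2^{-\lambda}$ by an exponential factor.

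## 1 Introduction

In batch active learning, the learner sends $\lambda$ instances to an oracle at each iteration and receives their labels together. The *speed-up* is the factor by which this reduces the number of iterations, compared with the best sequential learner. It is at most $\lambda$.

Rolet and Teytaud [16] obtained a linear speed-up at $\lambda=V$ for the boxes $[0,\theta]\subset[0,1]^V$, and a logarithmic limit for large $\lambda$. They left the intermediate batch sizes open, suggesting that the speed-up may stay good for some time past the dimension. For their classes, moving from $V$ to $2V$ queries changes only a constant factor, so the question concerns the leading constant. Up to which batch size is parallelism free, in the sense that it needs asymptotically no more labels than sequential learning?

Their lower bound counts the labelings of a batch, and for linear separators this count is at least $2^{\lambda-1}$ until $\lambda=2V$. We show that a second obstacle appears earlier: a convex version space cannot make these labelings nearly equally likely. The paper has the following plan:

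- Section 2 defines the model and relates the speed-up to the entropy of one batch;
- Section 3 shows that the counting bound is attained by a suitable class, and locates the end of the perfect speed-up for boxes;
- Section 4 proves the main result, on convex bodies and linear separators;
- Section 5 summarizes the results and states what remains open.

### State of the art

**Active learning.** The lower bound by the logarithm of the packing number is due to [13]. The information carried by a label is used in [7] to analyze query-by-committee, and [10] bounds the entropy of a set of labels through the VC-dimension. Nearly optimal sequential algorithms for linear separators under any distribution are given in [11], and [19] studies which classes admit logarithmic query complexity.

**Batch active learning.** The closest work is [16]. Later analyses [20, 8] trade labels against rounds when the queries come from unlabeled data. These results concern orders of magnitude. We know of no earlier bound that rules out a perfect speed-up for linear separators at any ratio $\lambda/V\le2$.

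**Hyperplanes and convex bodies.** The value $2V$ is Cover's capacity of a linear separator [5], which counts cells without regard to their volumes. In the plane, three lines cannot cut a convex body into seven equal parts [4, 18]. Theorem 4 below is a quantitative, high-dimensional statement of this kind.

## 2 Framework

Logarithms and entropies are binary, and $\ln$ is the natural logarithm. We use the model of [16]. The target belongs to a class $\mathcal F$, and $\mathbf d(f,g)$ is the probability that $f$ and $g$ disagree. At each iteration the algorithm queries $\lambda$ arbitrary points of the domain and outputs a hypothesis. It *reaches precision $\epsilon$ within $n$ iterations* if one of its hypotheses $f_0,\dots,f_n$ is within $\epsilon$ of the target. In our algorithms, this is the last one.

Let $L_\lambda(\epsilon)$ be the least $n$ for which a deterministic algorithm does so for every target. Let $L^r_\lambda(\epsilon)$ be the least $n$ for which a randomized algorithm does so with probability at least $1/2$ for every target. The speed-ups are

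$$S(\lambda)=\lim_{\epsilon\to0}\frac{L_1(\epsilon)}{L_\lambda(\epsilon)},\qquad S^r(\lambda)=\lim_{\epsilon\to0}\frac{L_1(\epsilon)}{L^r_\lambda(\epsilon)}\ \ge\ S(\lambda).$$

We do not assume that the limits exist: upper bounds refer to the limsup and lower bounds to the liminf. For a sequence of classes and batch sizes indexed by $V$, the speed-up is *perfect* if $S(\lambda)/\lambda\to1$ as $V\to\infty$.

By Sauer's lemma [17], a class of VC-dimension $V$ labels $\lambda$ points in at most $\Phi_V(\lambda)=\sum_{i\le V}\binom\lambda i$ ways. A deterministic algorithm therefore has at most $(n+1)\Phi_V(\lambda)^n$ possible outputs in $n$ iterations. Let $pack(\epsilon)$ be the largest number of functions of $\mathcal F$ at pairwise distance more than $2\epsilon$. If $pack(\epsilon)\to\infty$, this argument, which is that of [16, Theorem 1], gives

$$L_\lambda(\epsilon)\ge(1-o(1))\frac{\log pack(\epsilon)}{\log\Phi_V(\lambda)}.\tag{1}$$

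If moreover $L_1(\epsilon)\sim\log pack(\epsilon)$, we obtain the *counting bound*

$$S(\lambda)\le\log\Phi_V(\lambda).\tag{2}$$

The right side is at least $\lambda-1$ for $\lambda\le2V$. For fixed $\delta>0$ and $\lambda\ge(2+\delta)V$, it is at most $(1-\Omega(1))\lambda$.

We study the two classes of [16], each under the uniform distribution:

- $\mathcal B_V$ consists of the boxes $[0,\theta]$, $\theta\in[0,1]^V$, on the domain $[0,1]^V$;
- $\mathcal H_V$ consists of the separators $f_\theta(x)=\mathbf 1[\langle x,(\theta,1)\rangle\ge0]$, $\theta\in[-1,1]^V$, on the unit sphere of $\mathbb R^{V+1}$.

Both have VC-dimension $V$. A query to $\mathcal H_V$ tests an arbitrary affine inequality on $\theta$. The class of all homogeneous separators of $\mathbb R^{V+1}$ has the same speed-ups as $\mathcal H_V$. Indeed, it contains $\mathcal H_V$, and $O(V)$ queries find the index and sign of the largest weight in absolute value, which reduces it to a copy of $\mathcal H_V$.

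In both classes, $\mathbf d(f_\theta,f_{\theta'})=O(|\theta-\theta'|)$ for fixed $V$. The reverse inequality holds, up to a constant, on the cube $\Theta=[1/2,1]^V$ for $\mathcal B_V$ and on $\Theta=[-1,1]^V$ for $\mathcal H_V$.

**Lemma 1 (Entropy of one batch).** *Consider $\mathcal B_V$ or $\mathcal H_V$, with $\theta$ uniform in $\Theta$. Suppose that, given any history of positive probability, the labels of any $\lambda$ points have entropy at most $\rho$. Then $L^r_\lambda(\epsilon)\ge(1-o(1))V\log(1/\epsilon)/\rho$.*

**Proof:** Fix the random choices of the algorithm. Let $p_t$ be the probability of the history observed in the first $t$ iterations. Given the past, $\log(p_{t-1}/p_t)$ is nonnegative, has mean at most $\rho$, and exceeds $\lambda+z$ with probability at most $2^{-z}$. Its conditional variance is thus bounded in terms of $\lambda$. Chebyshev's inequality for the associated martingale shows that $p_n\ge2^{-n\rho-n^{2/3}}$, except with probability $O(n^{-1/3})$.

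At most $2^{n\rho+n^{2/3}}$ histories satisfy this inequality. Each produces $n+1$ hypotheses, and each hypothesis is within $\epsilon$ of a set of targets of probability $O(\epsilon^V)$. The success probability is therefore

$$O(n^{-1/3})+O\big(n\,\epsilon^V\,2^{n\rho+n^{2/3}}\big).$$

For fixed $\eta\in(0,1)$ and $n=\lfloor(1-\eta)V\log(1/\epsilon)/\rho\rfloor$, this tends to $0$, uniformly in the random choices. □

Lemma 1 always applies with $\rho=\lambda$. For $\lambda\le V$ it is matched by bisecting the coordinates of $\theta$ in rotation, as in [16]. For both classes, then,

$$L_1(\epsilon)\sim L_1^r(\epsilon)\sim V\log(1/\epsilon),\qquad S(\lambda)=S^r(\lambda)=\lambda\quad\text{for }\lambda\le V,\tag{3}$$

and the conclusion of Lemma 1 reads $S^r(\lambda)\le\rho$.

## 3 Counting Bounds and Batch Active Learning

The first result shows that Eq. 2 cannot be improved without further assumptions.

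**Theorem 1 (Perfect speed-up at $\lambda=2V$).** *For all $\lambda\ge V\ge1$, there is a subclass of $\mathcal H_V$, depending on $\lambda$, that has VC-dimension $V$ and satisfies $L_1(\epsilon)\sim\log pack(\epsilon)$ and*

$$S(\lambda)=\log\Phi_V(\lambda).$$

*In particular, $S(\lambda)\ge\lambda-1$ if $\lambda\le2V$.*

**Proof:** Take $\lambda$ hyperplanes in general position in $\mathbb R^V$. They have $K=\Phi_V(\lambda)$ open cells, and after rescaling every cell meets $(-1,1)^V$. Choose points $z_1,\dots,z_K\in(-1,1)^V$, one in each cell, with distinct first coordinates. Choose $r\in(0,1)$ so small that the cubes $z_s+r[-1,1]^V$ lie in their cells and in $[-1,1]^V$, and have disjoint projections on the first axis. Restrict the parameter to the points

$$\theta=\sum_{j\ge0}r^jz_{s_j},\qquad s_j\in\{1,\dots,K\}.$$

This class labels some $\lambda$ points in $K>\Phi_{V-1}(\lambda)$ ways, so its VC-dimension is $V$.

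Parameters whose digits first differ at position $j$ are at distance of order $r^j$. Put $t=\log(1/\epsilon)/\log(1/r)$. Then $\log pack(\epsilon)=t\log K+O(1)$, and knowing $t+O(1)$ digits gives precision $\epsilon$.

Once $s_0,\dots,s_{j-1}$ are known, a translated and rescaled copy of the $\lambda$ hyperplanes reveals $s_j$. Hence $L_\lambda(\epsilon)\le t+O(1)$. Distinct prefixes of the same length confine $\theta_1$ to disjoint intervals, so binary search gives $L_1(\epsilon)\le t\log K+O(1)$. By Eq. 1, both bounds are asymptotically tight. □

We now turn to boxes. Together with Eq. 3, the next result shows that their speed-up is perfect if and only if $\lambda\le(1+o(1))V$.

**Theorem 2 (Boxes stop at $\lambda=V$).** *There is an absolute constant $C$ such that, for $\mathcal B_V$, $\delta\in(0,1]$ and $\lambda\ge(1+\delta)V$,*

$$S^r(\lambda)\le\lambda-2^{-C/\delta}\,V+2.\tag{4}$$

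**Remark.** Eq. 4 rules out a perfect speed-up when $\lambda/V$ is bounded and at least $1+\delta$. Larger ratios are covered by Lemma 1 with $\rho=\log\Phi_V(\lambda)$.

**Proof:** Let $n=\lceil(1+\delta)V\rceil\le2V$. We show that independent fair labels on any $n$ points are realized by a box with probability at most $3\cdot2^{-\gamma V}$, where $\gamma=2^{-O(1/\delta)}$. Then $\lambda$ points have at most $2^{\lambda-\gamma V+2}$ labelings, and Lemma 1 gives Eq. 4.

For each coordinate $i$, list the points by decreasing $i$-th coordinate, breaking ties arbitrarily. The *run* of a list is its longest initial segment labeled $0$. If the labeling comes from a box, every point labeled $0$ belongs to some run.

*Short sublists.* Set $a=\frac\delta24^{-1/\delta}$. Let $k$ be the least positive integer with $(k+3)2^{2-k}\le a/8$, and let $D=\lceil4k/a\rceil$. Then $k=O(1/\delta)$ and $D=2^{O(1/\delta)}$.

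Build sublists $T_1,\dots,T_V$ in turn. The sublist $T_i$ consists of the first $k$ points of list $i$ that belong to fewer than $D$ earlier sublists, or of all such points if there are fewer than $k$. No point belongs to more than $D$ sublists. The set $W$ of points that belong to exactly $D$ has size at most $kV/D\le aV/4$.

Call a point *stranded* if it is labeled $0$ and, in every sublist containing it, some earlier point is labeled $1$. Let $A$ be the number of stranded points. Let $B$ be the number of sublists that have $k$ points, all labeled $0$. Then $\mathbb EB\le2^{-k}V$.

*Many points are stranded.* There are $N\ge n-V\ge\delta V$ points that come first in no sublist. For such a point $j$, let $w_j$ be the sum of $2^{-q}$ over the sublists containing $j$, where $q\ge1$ is the number of its predecessors in that sublist. Then $\sum_jw_j\le V$.

Increasing events of independent bits are positively correlated [9], and $1-x\ge4^{-x}$ on $[0,1/2]$. So $j$ is stranded with probability at least $\frac124^{-w_j}$. By convexity,

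$$\mathbb EA\ge\tfrac N2\,4^{-V/N}\ge aV.$$

If each of $n$ independent bits changes a function by at most $c$, a one-sided deviation $t$ from its mean has probability at most $\exp(-2t^2/(nc^2))$ [14]. One label changes $A$ by at most $Dk$ and $B$ by at most $D$. Hence

$$\Pr(A\le aV/2)\le e^{-a^2V/(4D^2k^2)},\qquad\Pr(B\ge2^{1-k}V)\le e^{-4^{-k}V/D^2}.\tag{5}$$

*Long runs cannot cover them.* Suppose that neither event of Eq. 5 occurs and that the labeling comes from a box. A stranded point $j\notin W$ belongs to the run of some list $i$. Being stranded, it is not in $T_i$. It was nevertheless available when $T_i$ was built, so $T_i$ consists of $k$ points preceding $j$, all labeled $0$. Thus the runs of at most $v=\lfloor2^{1-k}V\rfloor$ lists contain more than $aV/4$ points in total.

A union of initial segments of $v$ lists is determined by the lists and by the number of new points that each segment adds. The number of such unions is at most

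$$\binom Vv\binom{n+v}v\le\binom{3V}v^2\le2^{(k+3)2^{2-k}V}\le2^{aV/8}.$$

A fixed set of more than $aV/4$ points is entirely labeled $0$ with probability at most $2^{-aV/4}$. This case therefore has probability at most $2^{-aV/8}$. Adding the two bounds of Eq. 5 completes the proof. □

With $V+k$ queries, trisecting $k$ coordinates in rotation gives a speed-up of $V+k\log(3/2)$. The next result shows that, with randomization, the first $o(V)$ extra queries are each worth almost a full bit. The loss in Eq. 4 therefore cannot be made proportional to $\lambda-V$.

**Theorem 3 (Randomized speed-up just beyond $V$).** *There is an absolute constant $C$ such that, for $\mathcal B_V$ and $1\le k\le V/C$,*

$$S^r(V+k)\ge V+k\left(1-C\,\frac{\log\log(V/k)}{\log(V/k)}\right).$$

**Remark.** The extra queries perform binary splitting, as in group testing [12], while the other $V$ queries eliminate candidates at the same time.

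**Proof:** Fix $\theta$ and draw $u$ uniformly in $[0,1)^V$. One iteration finds the integer parts of the $\theta_i+u_i$. The binary digits of their fractional parts are independent and fair. Any conjunction of lower bounds on coordinates of $\theta$ can be tested with at most one query. In every later iteration, $V$ queries read the next unknown digit of each coordinate.

Let $s$ be the largest integer with $s2^s\le V/(2k)$, and let $\ell=\lceil s/2+\log s\rceil+1$. For $C$ large, $\ell<s\le2\ell$. Split the coordinates into $2k$ groups whose sizes differ by at most one. Each of the $k$ extra places in the batch serves two groups alternately, for $\ell$ iterations at a time.

During a service, call a coordinate *special* if the $s$ digits following those known at the start of the service are all $0$. One query tests whether a given set contains a special coordinate. The service runs as follows:

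- choose a uniformly random ordered list $J$ of $s2^s$ distinct coordinates of the group;
- in each of the first $\ell-1$ iterations, test the first $\lceil|J|/2\rceil$ entries. Keep them if one is special, and keep the other entries otherwise. Then delete every entry whose digit just read is $1$;
- in the last iteration, if a single entry remains, test it. If it is special, we gain $s-\ell$ digits beyond those read.

Since $s\le2\ell$, all the digits involved are known before the group is served again. The outcomes of its successive services are therefore independent and identically distributed.

The initial list has no special entry with probability at most $e^{-s}$. Otherwise, condition on its first special entry. This entry is never removed, and its position determines the answers to the tests. Every other remaining entry shows a further $0$ with conditional probability at most $1/2$. The expected number of other entries is thus divided by at least $4$ in each iteration, and ends at most $s2^s4^{1-\ell}\le1/s$. So a service succeeds with probability at least $1-2/s$. By symmetry, the gain goes to a uniformly random coordinate of the group.

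By the law of large numbers, with probability tending to $1$, the number of digits known for every coordinate after $n$ iterations is at least

$$n\left(1+\frac{(1-2/s)(s-\ell)}{2\ell\,\lceil V/(2k)\rceil}-o(1)\right)=n\left(1+\frac kV\Big(1-O\Big(\frac{\log s}s\Big)\Big)-o(1)\right).$$

The law of this process does not depend on $\theta$. Precision $\epsilon$ is reached with $\lceil\log(V/\epsilon)\rceil$ digits per coordinate. Since $s=\Theta(\log(V/k))$, Eq. 3 gives the result. □

## 4 Convexity and Batch Active Learning

Linear separators realize all $\Phi_V(\lambda)$ labelings of a suitable batch, so the method of Theorem 2 cannot apply to them. By Theorem 1, a better bound must also use the shape of the parameter set. The property we use is convexity. Throughout this section, the sign of $0$ is $+1$ and $\|\cdot\|$ is the $L_2$ norm of random variables.

**Theorem 4 (Hyperplanes cut convex bodies unevenly).** *There is an absolute constant $c>0$ with the following property. Let $X$ have a log-concave density on $\mathbb R^V$, let $\delta\in(0,1]$, and let $\lambda\ge(6/5+\delta)V$. Then the signs $\sigma_1,\dots,\sigma_\lambda$ of any $\lambda$ affine functions of $X$ have entropy*

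$$H(\sigma_1,\dots,\sigma_\lambda)\le(1-c\delta^5)\,\lambda.\tag{6}$$

**Remark.** Take $X$ uniform in a convex body. Some piece then has relative volume at least $2^{c\delta^5\lambda}\,2^{-\lambda}$. For $\lambda\le2V$, this is exponentially more than the share $1/\Phi_V(\lambda)\le2^{1-\lambda}$ of an even partition.

The idea is as follows. If the signs are nearly independent and fair, each affine function has median near $0$ given the other signs. Log-concavity then keeps its conditional mean small. Each function is therefore correlated mainly with its own sign, and a space of dimension $V$ cannot contain many such functions.

We use three standard facts:

- (F1) Conditioning on a convex set of positive probability preserves log-concavity of a density, and so does taking a nonconstant real affine image [15].
- (F2) If $Q$ is the quantile function of a log-concave density on $\mathbb R$, then $1/Q'$ is positive and concave [3].
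- (F3) If $Z\ge0$ has a log-concave density, then $\mathbb EZ^p\le p!\,(\mathbb EZ)^p$ for integers $p\ge1$ [2].

**Lemma 2 (Mean and median).** *If a real random variable $Y$ has a log-concave density and $\beta=\mathbb E\,\mathrm{sign}(Y)$, then*

$$|\mathbb EY|\le\big(1/\sqrt{10}+16|\beta|\big)\,\|Y\|.$$

**Proof:** Write $Y=Q(x)$, with $x$ uniform in $(-1,1)$ and $Q$ increasing. By (F2), $J=1/Q'$ is positive and concave. We first treat $\beta=0$, so that $Q(0)=0$. By symmetry we may assume $\mathbb EY>0$.

*Reduction to truncated exponentials.* This is a crossing argument of a standard type; see [6] for related uses. For $t\in[0,1]$ let $Q_t(x)=\int_0^xdy/(1-ty)$.

Since $J$ is positive and concave, $J(x)/(1-x)$ is nondecreasing. Hence $Q\le Q'(0)\,Q_1$ on $(-1,1)$. The ratio $\int_0^1Q\big/\int_{-1}^0|Q|$ is therefore at most the corresponding ratio for $Q_1$. It exceeds $1$, which is the ratio for $Q_0$. By continuity, there are $t\in(0,1]$ and $\kappa>0$ such that $R=\kappa Q_t$ has the same integral as $Q$ on each of $(-1,0)$ and $(0,1)$.

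Let $\Delta=Q-R$. The set $I$ on which $\Delta'<0$ is an interval, because it is the set on which the concave function $g(x)=\kappa J(x)-(1-tx)$ is positive.

Suppose that $I$ misses one of the two halves. There, $\Delta$ is monotone, vanishes at $0$ and has integral zero, so $\Delta$ and $g$ vanish on that half. Concavity then gives $g\le0$ everywhere, and $\Delta$ vanishes on the other half too.

Otherwise $0\in I$. Then $\Delta$ first decreases and then increases on $(0,1)$, and first increases and then decreases on $(-1,0)$. Since $\Delta(0)=0$, each half contains a point $x_0$ such that $\Delta(x)(x-x_0)\ge0$ on that half. On that half, $\int\Delta R=\int\Delta\,(R-R(x_0))\ge0$.

In both cases $\int Q^2\ge\int R^2$, and the means of $Q$ and $R$ agree. It suffices to treat $Y=-\ln(1-tx)$.

*Truncated exponentials.* Put $z=t^2$, $a_k=1/(2k(2k+1))$ and $h_m=1+\frac12+\dots+\frac1m$. Expanding in powers of $tx$ gives

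$$\mathbb EY=\sum_{k\ge1}a_kz^k,\qquad\mathbb EY^2=2\sum_{k\ge1}h_{2k-1}a_kz^k.$$

Let $A_n=\sum_{k\le n}a_k$ and $B_n=\frac15\sum_{k\le n}h_{2k-1}a_k$. Since $z^{i+j}\le z^{\max(i,j)}$, we have $(\mathbb EY)^2\le\sum_k(A_k^2-A_{k-1}^2)z^k$. By Abel summation, $(\mathbb EY)^2\le\mathbb EY^2/10$ follows if $A_n^2\le B_n$ for all $n$.

For $n=1,2,3$, the values $A_n^2$ are below $0.028$, $0.047$, $0.058$, and the values $B_n$ are above $0.033$, $0.051$, $0.062$.

For $n\ge4$, we claim that $2A_n\le h_{2n-1}/5$. At $n=4$, the number $0.51$ lies between the two sides. From $n$ to $n+1$, the left side grows by $1/((n+1)(2n+3))$ and the right side by at least $1/(5(n+1))$, which proves the claim. It follows that $A_n^2-A_{n-1}^2\le2A_na_n\le B_n-B_{n-1}$ for $n\ge4$. This settles the case $\beta=0$.

*General $\beta$.* The lemma is trivial if $|\beta|>1/2$. Otherwise, let $y_0=Q(0)$ be the median. Concavity gives $J\le2J(0)$ on $(-1,1)$, so

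$$\|Y\|\ge\mathbb E|Y|\ge\mathbb E|Y-y_0|\ge\frac1{4J(0)}.$$

It also gives $J\ge J(0)/2$ on $[-\frac12,\frac12]$, so $Q'\le8\|Y\|$ there. Since $Q(-\beta)=0$, we get $|y_0|\le8|\beta|\,\|Y\|$. Applying the first case to $Y-y_0$ yields $|\mathbb EY|\le\|Y\|/\sqrt{10}+2|y_0|$. □

The next lemma turns this one-dimensional estimate into a bound on the dimension. Its last step is a form of the principle that a matrix close to the identity has large rank [1].

**Lemma 3 (Few signs can be unpredictable).** *There are absolute constants $b_0,C>0$ with the following property. Let $X$ have a log-concave density on $\mathbb R^V$, and let $Y_1,\dots,Y_k$ be affine functions of $X$ with signs $\sigma_1,\dots,\sigma_k$. Put $\beta_i=\mathbb E[\sigma_i\mid\sigma_j,\ j\ne i]$. If $\|\beta_i\|\le b\le b_0$ for every $i$, then*

$$k\le\big(6/5+C\sqrt b\,\big)V.$$

**Proof:** All implied constants are absolute. Since $|\mathbb E\sigma_i|\le b<1$, no $Y_i$ is constant. Normalize so that $\|Y_i\|=1$, and put $\mu_i=\mathbb EY_i$ and $m_i=\mathbb E|Y_i|=\langle Y_i,\sigma_i\rangle$.

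*Moments.* Each sign of $Y_i$ has probability at least $(1-b)/2$. Let $Y_i^+$ and $Y_i^-$ be the positive and negative parts. Applying (F3) to $|Y_i|$ conditionally on each sign gives $\mathbb EY_i^4=O(1)$ and

$$1=\mathbb EY_i^2\le\frac4{1-b}\Big((\mathbb EY_i^+)^2+(\mathbb EY_i^-)^2\Big)=\frac2{1-b}\,(m_i^2+\mu_i^2).\tag{7}$$

As $|\mu_i|\le m_i$, it follows that $m_i^2\ge(1-b)/4$.

*Conditional means.* Let $u_i$ and $r_i^2$ be the conditional expectations of $Y_i$ and $Y_i^2$ given the other signs. Fixing those signs restricts $X$ to a convex set. By (F1) and Lemma 2,

$$|u_i|\le r_i/\sqrt{10}+16|\beta_i|\,r_i.$$

Here $\|r_i\|=1$. Since $|\beta_i|\le1$, the Cauchy–Schwarz and Jensen inequalities give $\|\beta_ir_i\|^2\le\|\beta_i\|\,(\mathbb EY_i^4)^{1/2}=O(b)$. Hence $\|u_i\|^2\le1/10+O(\sqrt b)$. With Eq. 7,

$$\mathrm{Var}(u_i)\le\frac{m_i^2+\mu_i^2}5-\mu_i^2+O(\sqrt b)\le\frac{m_i^2}5+O(\sqrt b).\tag{8}$$

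*Orthogonalization.* Let $M$ be the span of $1,\sigma_1,\dots,\sigma_k$, and let $M_i$ be the span of the same functions without $\sigma_i$. The projection of $\sigma_i$ on any space of functions of the other signs equals that of $\beta_i$, so it has norm at most $b$. Subtracting this projection from $\sigma_i$ and normalizing gives a unit vector within $2b$ of $\sigma_i$.

Let $\zeta_i$ be the vector obtained in this way from $M_i$, and let $\xi_i$ be the one obtained from the span of $1,\sigma_1,\dots,\sigma_{i-1}$. Then $M$ is the orthogonal sum of $M_i$ and $\mathbb R\zeta_i$. The vectors $\xi_1,\dots,\xi_k$ are orthonormal, belong to $M$ and have mean zero.

*Dimension.* Let $Z_i$ be the projection of $Y_i-\mu_i$ on $M$. Its component in $M_i$ is also the projection of $u_i-\mu_i$ on $M_i$. By Eq. 8,

$$\|Z_i\|^2\le\langle Y_i,\zeta_i\rangle^2+\mathrm{Var}(u_i)\le\tfrac65m_i^2+O(\sqrt b).$$

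On the other hand, $\langle Z_i,\xi_i\rangle=\langle Y_i,\xi_i\rangle\ge m_i-2b$.

The $Y_i-\mu_i$ are linear functions of $X-\mathbb EX$, so the $Z_i$ span a space of dimension at most $V$. Let $P$ be the orthogonal projection on that space. Then

$$V\ge\sum_{i=1}^k\|P\xi_i\|^2\ge\sum_{i=1}^k\frac{\langle Z_i,\xi_i\rangle^2}{\|Z_i\|^2}\ge k\left(\frac56-O(\sqrt b)\right).$$

This gives the lemma when $b_0$ is small enough. □

**Proof of Theorem 4:** Take $b=c_1\delta^2$, where the absolute constant $c_1$ is so small that $b\le b_0$ and $C\sqrt b\le\delta/2$ in Lemma 3.

As long as more than $(6/5+\delta/2)V$ signs remain, Lemma 3 provides one whose conditional mean $\beta$, given the other remaining signs, satisfies $\|\beta\|>b$. A sign with mean $\beta$ has entropy at most $1-\beta^2/2$. The conditional entropy of this sign is thus at most $1-b^2/2$. Remove it and repeat.

At least $\lambda-(6/5+\delta/2)V\ge\delta\lambda/5$ signs are removed, and each sign left at the end has entropy at most $1$. The chain rule gives $H(\sigma_1,\dots,\sigma_\lambda)\le\lambda-b^2\delta\lambda/10$, which is Eq. 6. □

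The bound for learning now follows.

**Theorem 5 (Linear separators stop by $\lambda=6V/5$).** *Consider $\mathcal H_V$, or all homogeneous linear separators of $\mathbb R^{V+1}$, under the uniform distribution on the sphere. For $\delta\in(0,1]$ and $\lambda\ge(6/5+\delta)V$,*

$$S(\lambda)\le S^r(\lambda)\le(1-c\delta^5)\,\lambda,$$

*where $c$ is the constant of Theorem 4.*

**Remark.** Equivalently, as $\epsilon\to0$, every algorithm with such batches needs a constant factor more labels than the best sequential one, and the factor does not depend on $V$. This includes every batch version of the maximum uncertainty heuristic tested in [16].

**Proof:** Given a history of positive probability, $\theta$ is uniform on the intersection of $\Theta$ with finitely many halfspaces. This distribution has a log-concave density, and the next labels are signs of affine functions of $\theta$. By Theorem 4, Lemma 1 applies with $\rho=(1-c\delta^5)\lambda$. □

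## 5 Discussion

In the limit of high precision, and for large $V$, the largest ratio $\lambda/V$ that allows a perfect speed-up is:

- exactly $2$ for the best classes of VC-dimension $V$ with $L_1(\epsilon)\sim\log pack(\epsilon)\to\infty$;
- exactly $1$ for anchored boxes under the uniform distribution;
- between $1$ and $6/5$ for linear separators under the uniform distribution.

The class of Theorem 1 has the same queries, distribution and VC-dimension as $\mathcal H_V$. Only its set of parameters differs, so none of these three features determines the ratio.

We have not found the exact ratio for linear separators. We conjecture that it is $1$. The extra $1/5$ in our bound comes entirely from the gap between mean and median in Lemma 2. The losses in Theorems 2 and 5 are also numerically small: they show that parallelism stops being free, but are not meant as estimates of its practical cost.

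Two further questions remain. We do not know whether Theorem 3 holds for deterministic algorithms, or whether a single class can attain Eq. 2 for all batch sizes at once.
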